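\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{setting}[definition]{Setting}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Does Hellinger Distance Control Log Loss?\\[0.2em]
\large Sharp Comparisons for Born Machines, Analytic Models and Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density models are trained and evaluated with the log loss, whose excess risk is the Kullback--Leibler (KL) divergence, but their statistical theory is mostly written in Hellinger distance. The classical conversion between the two needs a bounded likelihood ratio, and loses a logarithm without one. In this work, we remove that loss for models whose densities vanish on a set that moves with the parameter, such as Born machines. For polynomial densities of degree $k$ over any log-concave measure, we prove that KL is at most $Ck\log(2k)$ times the squared Hellinger distance. The constant $C$ does not depend on the dimension, and the order $k\log k$ is optimal. We deduce that the two losses are equivalent in every compact real-analytic model on a convex body. For real-valued analytic Born machines, it follows that maximum likelihood attains the optimal KL rate $1/n$ and that Bayesian regret obeys Watanabe's formula, although the log-likelihood need not be analytic. The same method settles a question left open by Jia, Polyanskiy and Wu. For Gaussian mixtures with means in a ball of radius $M$, the best comparison constant is $(2+o(1))M^2$ in every dimension. For $K$-subgaussian means, a dimension-free constant exists if and only if $K<1$.
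\end{abstract}

\section{Introduction}
\subsection{Motivation}
Let $P$ and $Q$ be probability measures with densities $p$ and $q$. A learner who predicts with $Q$ when the data follow $P$ has excess log loss $\KL(P\|Q)$. General guarantees for maximum likelihood and Bayesian methods \cite{vdG,WS} are instead stated for the Hellinger distance $H$. Here
\[
\KL(P\|Q):=\int p\log\frac pq,\qquad H^2(P,Q):=\int(\sqrt p-\sqrt q)^2 .
\]
One always has $H^2\le\KL$. To turn a Hellinger guarantee for a model $\mathcal P$ into a log-loss guarantee, one needs the reverse inequality
\begin{equation}\label{eq:goal}
\KL(P\|Q)\le\kappa\,H^2(P,Q)\qquad\text{for all }P,Q\in\mathcal P .
\end{equation}
An inequality of this kind is also what entropy characterizations of the minimax KL risk rest on \cite{YB,JPW}.

It is classical that \eqref{eq:goal} holds when $p/q$ is bounded \cite{BM}. If only a moment $\int p\,(p/q)^\delta$ is bounded, one obtains $\KL\lesssim H^2\log(1/H)$ for small $H$ \cite[Theorem 5]{WS}. A moment bound alone cannot give more. For instance, $P=\mathrm{Ber}(\eps)$ and $Q=\mathrm{Ber}(\eps^2)$ satisfy $\int p^2/q\le2$, while $\KL/H^2\sim\log(1/\eps)$.

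We study \eqref{eq:goal} for two kinds of models with unbounded likelihood ratios. The first consists of \emph{Born machines} $p_\theta=|\psi_\theta|^2$ and their relatives, where the amplitude $\psi_\theta$ is a polynomial series \cite{GaN}, a tensor network \cite{Han,Mei} or a neural network \cite{TOS}. Such densities vanish on the nodal set of $\psi_\theta$. Whenever this set moves with $\theta$, the likelihood ratio is unbounded between arbitrarily close parameters. To our knowledge, it was not known whether \eqref{eq:goal} holds for these models, or whether maximum likelihood attains the parametric rate in the loss that it optimizes.

The second kind consists of Gaussian mixtures in $\R^d$. For means in a ball of radius $M\geq2$, Jia, Polyanskiy and Wu \cite{JPW} proved
\begin{equation}\label{eq:JPW}
\KL\le C\max\{M^2,d\}\,H^2\qquad\text{and}\qquad \KL\le C\big(M^2+\log(2/H^2)\big)H^2 .
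\end{equation}
Their work left open whether the dimension and the logarithm can be removed at the same time.

\subsection{Contributions}
Our results fall into three groups.

\subsubsection{Densities with Zeros}
The first result shows that the price of zeros depends only on the degree of the model along lines.

\begin{theorem}[Informal Version of Theorems \ref{thm:poly} and \ref{thm:analytic}]
Let $\mu$ be a log-concave probability measure on $\R^d$. If the densities of $P$ and $Q$ with respect to $\mu$ are polynomials of degree at most $k$, then
\[
\KL(P\|Q)\le Ck\log(2k)\,H^2(P,Q)
\]
with an absolute constant $C$. Moreover, \eqref{eq:goal} holds for every real-analytic family of densities on a convex body with a compact parameter set.
\end{theorem}

The main difficulty is that the region where $q\ll p$ may be arbitrarily small, so that global estimates lose a logarithm. We subdivide the domain until the \emph{mass} ratio of a cell first exceeds $4$. The Hellinger distance pays for the total mass of these cells (Lemma \ref{lem:stop}). Inside each cell, a scale-invariant estimate on the roots controls the likelihood ratio (Lemma \ref{lem:roots}).

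\begin{remark}
Nothing is assumed about the multiplicity or transversality of zeros. For example, a tensor-network Born machine with Legendre or Hermite features of degree $b$ at each of $d$ sites is covered with $k=2bd$. The amplitudes may be complex, and the bond dimension plays no role.
\end{remark}

\begin{remark}
Analyticity cannot be replaced by smoothness. On $[0,1]$, the densities $p=1$ and $q\propto e^{-1/x}$ have $\KL(P\|Q)=\infty$.
\end{remark}

\subsubsection{Learning Born Machines}
The second result gives sharp log-loss guarantees for Born machines.

\begin{theorem}[Informal Version of Theorem \ref{thm:learn}]
Consider a well-specified Born machine on a convex body, with a real-valued analytic amplitude and parameters in a cube. Then maximum likelihood on $n$ samples has KL risk $O(1/n)$. The cumulative regret of Bayesian prediction is
\[
\lambda\log n-(m-1)\log\log n+O(1),
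\]
where $\lambda$ and $m$ are the real log canonical threshold and the multiplicity of the infidelity $1-\langle\psi_\theta,\psi_{\theta_*}\rangle^2$.
\end{theorem}

\begin{remark}
Watanabe \cite{Wat} derived this expansion under the assumption that $\theta\mapsto\log(p_{\theta_*}/p_\theta)$ is analytic with values in $L^s(P_{\theta_*})$ for some $s\ge2$. That assumption already fails for $\psi_\theta\propto x-\theta$ on $[-1,1]$ at $\theta_*=0$. Removing the logarithm matters here: the bound of \cite{WS} would leave an error of order $\log\log n$, which is the size of the second term.
\end{remark}

\subsubsection{Gaussian Mixtures}
The third result removes both the dimension and the logarithm from \eqref{eq:JPW}.

\begin{theorem}[Informal Version of Theorems \ref{thm:compact} and \ref{thm:subg}]
For Gaussian mixtures with means in a ball of radius $M$, in any dimension,
\[
\KL\le(4M^2+4)\,H^2 .
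\]
The best constant is $2M^2+O(\log M)$ as $M\to\infty$. For $K$-subgaussian mixing measures, \eqref{eq:goal} holds with a dimension-free constant if $K<1$. It fails already in dimension one if $K\geq1$.
\end{theorem}

\begin{remark}
As in \cite{JPW}, one can project an estimator onto the model in Hellinger distance. Thus \eqref{eq:goal} implies that the minimax risks in $\KL$ and in $H^2$, for proper or improper estimators, agree up to a factor $4\kappa$. For Gaussian mixtures, this now holds uniformly in the dimension and the sample size.
\end{remark}

\subsection{Related Work}
General comparisons between KL and Hellinger distance appear in \cite{BM,WS,YB}. Recently, Kaji \cite{Kaji} studied conditions on an unbounded likelihood ratio under which such comparisons hold. Our concern is to establish them uniformly over concrete models.

The closest work is \cite{JPW}. Besides \eqref{eq:JPW}, it proves \eqref{eq:goal} for $K<1$ with a constant polynomial in $d$, and disproves it for $K>1$. For mixtures with a bounded number of components, a dimension-free comparison follows from the moment estimates of \cite{DWYZ}. We are not aware of an earlier general result of the form \eqref{eq:goal} for densities with moving zeros.

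Our proofs combine several known techniques. The stopping rule is that of Calder\'on and Zygmund \cite{CZ}, and its continuous-time form belongs to the theory of BMO martingales \cite{Kaz}. Dimension-free estimates for polynomials by localization go back to \cite{CW,NSV}. Grohs and Nobile \cite[Section 3]{GN} bound moments of quotients under $|\psi|^2$ by factoring out a polynomial and treating its roots one at a time. We use this technique for the likelihood ratio. The Noetherian argument in Lemma \ref{lem:limit} is a form of the Bautin ideal method \cite{RY}.

For mixtures, we reveal the sample along a Brownian path, as in stochastic localization \cite{Eld}. Functional inequalities related to Lemma \ref{lem:hardy} are proved in \cite{WW,CCN}.

\subsection{Notation}
For $r\ge0$ and $\delta\in(0,1]$, define the nonnegative functions
\[
\phi(r):=r\log r-r+1,\qquad \phi_\delta(r):=r^{1+\delta}-1-(1+\delta)(r-1).
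\]
For finite measures $P\ll Q$ we write $L:=dP/dQ$ and
\[
\KL:=\int\phi(L)\,dQ,\qquad D_\delta:=\int\phi_\delta(L)\,dQ,\qquad H^2:=\int(\sqrt L-1)^2\,dQ .
\]
For probability measures, $\KL$ and $H^2$ are as above, $D_\delta=\int L^\delta dP-1$, and $D_1=\chi^2$. A convex body is a compact convex set with nonempty interior. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

\subsection{Outline}
Section \ref{sec:zeros} proves the comparison for densities with zeros. Section \ref{sec:learn} applies it to Born machines. Section \ref{sec:gauss} treats Gaussian mixtures. Appendix \ref{app} states the results that we quote.

\section{Comparison for Densities with Zeros}\label{sec:zeros}
\subsection{Formulation of the Main Results}

\begin{setting}[Base Measure]\label{set:base}
Let $\mu$ be a probability measure on $\R^d$ with a log-concave Lebesgue density, and let $\X$ be its support. Densities are taken with respect to $\mu$.
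\end{setting}

\begin{definition}
Let $k\ge1$ be an integer and $A\geq1$. A continuous function $f\ge0$ on a convex set has \emph{type $(k,A)$} if, for any two points $x,y$ of that set, there is a complex polynomial $u$ of degree at most $k$ with
\[
|u(t)|\le f(x+t(y-x))\le A|u(t)|\qquad\text{for all }t\in[0,1].
\]
\end{definition}

A nonnegative polynomial of degree at most $k$ has type $(k,1)$. A density of type $(k,A)$ is positive almost everywhere, since it has finitely many zeros on each segment that starts at a point where it is positive.

\begin{theorem}\label{thm:poly}
Assume Setting \ref{set:base}, and let $P,Q$ be probability measures with densities $p,q$ of type $(k,A)$ on $\X$. Then
\begin{equation}\label{eq:main}
\KL\le Ck\log(2kA)\,H^2\qquad\text{and}\qquad D_\delta\le\frac{CA^5k^7}{1-k\delta}\,H^2\quad\text{for }0<\delta<\frac1k .
\end{equation}
\end{theorem}

\begin{remark}
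Both the order $k\log k$ and the moment threshold $1/k$ are sharp. Let $\mu$ be uniform on $[0,1]$, $p=(k+1)(1-t)^k$ and $q=(k+1)t^k$. Then $\KL=k\sum_{j=1}^k1/j$ and $D_{1/k}=\infty$, while $H^2\le2$. For even $k$, both densities are squares.
\end{remark}

\begin{theorem}\label{thm:analytic}
Assume Setting \ref{set:base} with $\X$ compact, and let $\Theta\subset\R^N$ be compact. Let $(P_\theta)_{\theta\in\Theta}$ be probability measures whose densities $p_\theta(x)$ extend to a real-analytic function on a neighborhood of $\Theta\times\X$. Then all $p_\theta$ have a common type $(k,A)$. In particular, there is $\kappa<\infty$ such that
\[
\KL(P_\theta\|P_{\theta'})\le\kappa\,H^2(P_\theta,P_{\theta'})\qquad\text{for all }\theta,\theta'\in\Theta .
\]
\end{theorem}

\subsection{Proof of the Main Results}
All comparisons in this paper use the following lemma. It asks for a set that contains the large values of $L$, on which $P$ outweighs $Q$, and on which $\log L$ is bounded on average.

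\begin{lemma}\label{lem:stop}
Let $P\ll Q$ be finite measures and $a>1$. Let $E$ be a measurable set with
\begin{equation}\label{eq:stop}
L\le a\quad Q\text{-a.e.\ outside }E,\qquad P(E)\geq a\,Q(E).
\end{equation}
\begin{enumerate}
\item[(i)] If $\int_E\log(L/a)\,dP\le B\,P(E)$ with $B\ge0$, then $\displaystyle \KL\le\frac{aB+\phi(a)}{(\sqrt a-1)^2}\,H^2$.
\item[(ii)] If $a=4$ and $\int_EL^\delta\,dP\le\Lambda\,P(E)$, then $D_\delta\le\max\{9,4\Lambda\}\,H^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The triangle inequality in $L^2(E,Q)$ gives
\begin{equation}\label{eq:pay}
\int_E(\sqrt L-1)^2dQ\geq\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\geq\frac{(\sqrt a-1)^2}{a}\,P(E).
\end{equation}
The function $g(s):=\phi(s^2)$ has $g(1)=g'(1)=0$, and $g''(s)=4\log s+4$ is increasing. Hence
\[
\frac{g(s)}{(s-1)^2}=\int_0^1(1-t)\,g''(1+t(s-1))\,dt
\]
is increasing in $s$. Outside $E$ we therefore have $\phi(L)\le\phi(a)(\sqrt a-1)^{-2}(\sqrt L-1)^2$. On $E$,
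\[
\int_E\phi(L)\,dQ=\int_E\log L\,dP-P(E)+Q(E)\le\frac{aB+\phi(a)}{a}\,P(E).
\]
Together with \eqref{eq:pay}, this proves (i).

For (ii), the inequality $r^\delta\le1+\delta(r-1)$ gives $\phi_\delta(r)\le(r-1)^2$, which is at most $9(\sqrt r-1)^2$ for $r\le4$. Moreover,
\[
\int_E\phi_\delta(L)\,dQ=\int_EL^\delta dP-(1+\delta)P(E)+\delta Q(E)\le\Lambda P(E),
\]
and we apply \eqref{eq:pay} again.
\end{proof}

We next prove two estimates in one dimension. They do not depend on the length of the interval, so they can be applied to arbitrarily small cells.

\begin{lemma}\label{lem:roots}
Let $\nu$ be a probability measure with a log-concave Lebesgue density, whose support is a compact interval. Let $p,q$ have type $(k,A)$ on this interval, with $\int p\,d\nu=\int q\,d\nu=1$.
\begin{enumerate}
\item[(i)] If $\nu(J)=1/2$, then $\int_Jq\,d\nu\geq A^{-1}(Ck)^{-k}$.
\item[(ii)] For $0<s<1$, we have $\int(p/q)^{s/k}\,p\,d\nu\le CA^4k^6/(1-s)$.
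\end{enumerate}
\end{lemma}

\begin{proof}
After an affine change of variable, $\nu$ has mean $0$ and variance $1$. By Lemma \ref{lem:lc}, its Lebesgue density satisfies $w\le1$, and $\int(1+|t|)^ld\nu\le(Cl)^l$ for $l\geq1$. Choose polynomials $u,v$ of degree at most $k$ with $|u|\le p\le A|u|$ and $|v|\le q\le A|v|$.

\emph{Step 1: Factorization.} Write $v(t)=c\prod_j(t-z_j)$ and set
\[
\mathcal N(v):=|c|\prod_j(1+|z_j|),\qquad \Xi(t):=\prod_j\big(1+|t-z_j|^{-1}\big).
\]
The inequalities $|t-z|\le(1+|t|)(1+|z|)$ and $1+|z|\le(1+|t|)(1+|t-z|)$ give
\begin{equation}\label{eq:factor}
\frac{\mathcal N(v)}{(1+|t|)^k\,\Xi(t)}\le|v(t)|\le\mathcal N(v)(1+|t|)^k .
\end{equation}
Let $\rho$ be a measure on $\R$ whose total mass and Lebesgue density are both at most $b$. For every $z\in\C$, splitting at $|t-\operatorname{Re}z|=1$ shows that $\int(1+|t-z|^{-1})^sd\rho\le2b+2b/(1-s)$. We pad $\Xi$ with factors $1$ until it has $k$ factors. The inequality of arithmetic and geometric means then gives
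\begin{equation}\label{eq:xi}
\int\Xi^{s/k}\,d\rho\le\frac{4b}{1-s}.
\end{equation}

\emph{Step 2: Proof of (i).} Let $Y:=k\log(1+|t|)+\log\Xi\geq0$. By Jensen's inequality and \eqref{eq:xi} with $\rho=\nu$ and $s=1/2$,
\[
\int Y\,d\nu\le k\log2+2k\log8\le5k .
\]
Thus the $\nu$-average of $Y$ over $J$ is at most $10k$. Since $q\geq\mathcal N(v)e^{-Y}$, Jensen's inequality yields $\int_Jq\,d\nu\geq\frac12\mathcal N(v)e^{-10k}$. Integrating the upper bound in \eqref{eq:factor} gives $1\le A\,\mathcal N(v)(Ck)^k$. This proves (i).

The same Jensen argument for $u$ on the whole interval gives $\mathcal N(u)\le e^{5k}$. Hence
\begin{equation}\label{eq:ratio}
p\le Ae^{5k}(1+|t|)^k,\qquad \frac1q\le A(Ck)^k(1+|t|)^k\,\Xi,\qquad \Big(\frac pq\Big)^{s/k}\le CA^2k\,(1+t^2)\,\Xi^{s/k}.
\end{equation}

\emph{Step 3: A density bound.} We claim that every complex polynomial $h$ of degree at most $l$, where $l\geq1$, satisfies
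\begin{equation}\label{eq:nik}
\sup|h|w\le256\,l^2\int|h|\,d\nu .
\end{equation}
Since $\nu([-2,2])\geq3/4$ and $w\le1$, the set $\{w\geq1/8\}$ has length at least $1/4$. Fix $t_0$ with $w(t_0)>0$. The set $J_0:=\{w\geq w(t_0)/8\}$ is an interval that contains $t_0$ and $\{w\ge1/8\}$. Put $S:=\sup_{J_0}|h|$. Markov's polynomial inequality gives $|h'|\le2l^2S/|J_0|$ on $J_0$. So $|h|\geq S/2$ on a subinterval of length $|J_0|/(4l^2)$, and
\[
\int|h|\,d\nu\geq\frac{w(t_0)}8\cdot\frac S2\cdot\frac1{16l^2}.
\]
This proves \eqref{eq:nik}.

\emph{Step 4: Proof of (ii).} Let $d\rho:=(1+t^2)\,p\,d\nu$. By Jensen's inequality and \eqref{eq:ratio},
\[
\rho(\R)\le\Big(\int(1+t^2)^k\,p\,d\nu\Big)^{1/k}\le CAk^3 .
\]
By \eqref{eq:nik} with $h=(1+t^2)u$, the Lebesgue density of $\rho$ is at most $CAk^2\rho(\R)$. Thus \eqref{eq:xi} applies with $b=CA^2k^5$, and (ii) follows from the last inequality in \eqref{eq:ratio}.
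\end{proof}

The stopping argument now gives the theorem on a segment.

\begin{lemma}\label{lem:segment}
Let $\nu$ be as in Lemma \ref{lem:roots}. Let $p,q$ have type $(k,A)$ on its support, with $0<\int p\,d\nu\le\int q\,d\nu$. Then the finite measures $P=p\,\nu$ and $Q=q\,\nu$ satisfy \eqref{eq:main}.
\end{lemma}

\begin{proof}
Split the support into two intervals of equal $\nu$-measure, and repeat this inside each part. We call the resulting intervals cells. Their lengths tend to zero because $\nu$ has a positive density in the interior of its support. Let $E$ be the union of the maximal cells $J$ with $P(J)>4Q(J)$. These cells are disjoint, so $P(E)\geq4Q(E)$. If $t\notin E$ and $q(t)>0$, then every cell containing $t$ has $P(J)\le4Q(J)$, and continuity gives $L(t)\le4$. Thus \eqref{eq:stop} holds with $a=4$.

Let $J$ be one of the maximal cells. It is not the whole support, so it has a parent $J'$. By maximality and Lemma \ref{lem:roots}(i), applied to $\nu$ conditioned on $J'$,
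\[
P(J)\le P(J')\le4Q(J')\le4A(Ck)^kQ(J).
\]
Let $P_J,Q_J$ be the normalized restrictions of $P,Q$ to $J$. Lemma \ref{lem:roots}(ii), applied on $J$ with $s=k\delta$, gives
\[
\int_JL^\delta dP=P(J)\Big(\frac{P(J)}{Q(J)}\Big)^{\delta}\int\Big(\frac{dP_J}{dQ_J}\Big)^{\delta}dP_J\le\frac{CA^5k^7}{1-k\delta}\,P(J).
\]
Summing over $J$ and using Lemma \ref{lem:stop}(ii) proves the bound on $D_\delta$. For $\delta=1/(2k)$, Jensen's inequality turns the same sum into
\[
\int_E\log L\,dP\le2k\log(CA^5k^7)\,P(E).
\]
The bound on $\KL$ follows from Lemma \ref{lem:stop}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $\eps>0$ and $q_\eps:=q+\eps$. If $v$ is a complex polynomial of degree at most $k$, then $|v|^2+\eps^2$ is a positive polynomial on $\R$. It therefore equals $|\tilde v|^2$ for a complex polynomial $\tilde v$ of degree at most $k$. Since $|\tilde v|\le|v|+\eps\le2|\tilde v|$, the function $q_\eps$ has type $(k,2A)$.

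Let $\Phi$ be $\phi$ or $\phi_\delta$. Let $\kappa\geq9$ be a constant for which Lemma \ref{lem:segment} gives the corresponding bound for type $(k,2A)$. Define the continuous functions
\[
g:=q_\eps-p,\qquad h:=q_\eps\,\Phi(p/q_\eps)-\kappa\big(\sqrt p-\sqrt{q_\eps}\big)^2 .
\]
Then $\int g\,d\mu=\eps>0$, and the negative part of $h$ is integrable.

Suppose that $\int h\,d\mu>0$. Both integrals stay positive when we restrict $\mu$ to a large closed ball. Lemma \ref{lem:loc} then gives a probability measure $\nu$ on $\X$, either a point mass or log-affine on a segment, with
\[
\int p\,d\nu\le\int q_\eps\,d\nu\qquad\text{and}\qquad\int h\,d\nu>0 .
\]
If $\nu$ is a point mass or $\int p\,d\nu=0$, then $p\le q_\eps$ holds $\nu$-a.e. This forces $h\le0$ $\nu$-a.e., because $\Phi(r)\le9(\sqrt r-1)^2$ for $r\le1$. In the remaining case, $\int h\,d\nu\le0$ by Lemma \ref{lem:segment}. Both cases are contradictory, so $\int h\,d\mu\le0$.

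Finally, let $\eps\to0$. The Hellinger term converges because $|\sqrt{q_\eps}-\sqrt q|\le\sqrt\eps$, and Fatou's lemma applies to the other term.
\end{proof}

An analytic density may vanish identically on a segment, and then the Weierstrass preparation theorem does not apply along it. The following lemma handles such degenerate limits by rescaling.

\begin{lemma}\label{lem:limit}
Let $Z\subset\R^N$ be compact, $\X\subset\R^d$ a convex body, and $F$ real-analytic near $Z\times\X$. Let $z_n\in Z$ be such that no $F_n:=F(z_n,\cdot)$ vanishes identically on $\X$. Then, along a subsequence, there are numbers $c_n>0$ and a connected open set $U\subset\C^d$ containing $\X$ with the following property. The holomorphic extensions of $F_n/c_n$ converge locally uniformly on $U$ to a function $G$ that does not vanish identically on $\X$.
\end{lemma}

\begin{proof}
We may assume that $z_n\to z_*$. Extend $F$ holomorphically to the product of a complex neighborhood of $z_*$ and a convex complex neighborhood of $\X$.

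Fix $x_0\in\X$ and expand $F=\sum_\alpha a_\alpha(z)(x-x_0)^\alpha$. The ring of holomorphic germs at $(z_*,x_0)$ is Noetherian and local; let $\mathfrak m$ be its maximal ideal. The ideal $\mathfrak a$ generated by all $a_\alpha$ is generated by those with $|\alpha|\le l_0$, for some $l_0$. We have $F\in\mathfrak a+\mathfrak m^l$ for every $l$, so $F\in\mathfrak a$ by Krull's intersection theorem. Hence there are a polydisc $D$ centered at $x_0$ and a constant $C_D$ such that, for large $n$,
\[
\sup_D|F_n|\le C_D\,c_n^D,\qquad c_n^D:=\max_{|\alpha|\le l_0}|a_\alpha(z_n)| .
\]
The identity theorem shows that $c_n^D>0$. By Montel's theorem, every subsequence of $F_n/c_n^D$ has a further subsequence that converges locally uniformly on $D$. The limit is nonzero, since one of its Taylor coefficients at $x_0$ has modulus one.

Cover $\X$ by finitely many such polydiscs, and pass to a subsequence that converges on each. If $D$ and $D'$ overlap, evaluate at a point of $D\cap D'$ where both limits are nonzero. This shows that $c_n^D/c_n^{D'}$ has a limit in $(0,\infty)$. The union $U$ of the polydiscs is connected, so any one of these normalizations gives a nonzero limit $G$ on all of $U$. Since $\X$ has nonempty interior in $\R^d$, the function $G$ cannot vanish identically on it.
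\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
For $z=(\theta,x,y)\in\Theta\times\X\times\X$, let $F(z,t):=p_\theta(x+t(y-x))$. Suppose that there is no common type. Then there are $z_n$ such that no polynomial $u$ of degree at most $n$ satisfies $|u|\le F(z_n,\cdot)\le n|u|$ on $[0,1]$. In particular, $F_n:=F(z_n,\cdot)$ is not identically zero.

Apply Lemma \ref{lem:limit} on the convex body $[0,1]$ to obtain $F_n/c_n\to G$ on $U\subset\C$. Choose a closed rectangle $R\subset U$ with $[0,1]$ in its interior and no zero of $G$ on $\partial R$. By Rouch\'e's theorem, for large $n$ the function $F_n$ has the same number $k$ of zeros in $R$ as $G$. These zeros stay a fixed distance away from $\partial R$.

Let $u_n$ be the monic polynomial with these zeros. Then $h_n:=F_n/(c_nu_n)$ is holomorphic and has no zeros on $R$. On $\partial R$ we have $b^{-1}\le|h_n|\le b$, with $b$ independent of $n$. The maximum principle for $h_n$ and $1/h_n$ extends these bounds to $R$. Thus $u:=c_nu_n/b$ satisfies $|u|\le F_n\le b^2|u|$ on $[0,1]$. This is a contradiction for large $n$. The last assertion now follows from Theorem \ref{thm:poly}.
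\end{proof}

\section{Learning Born Machines under Log Loss}\label{sec:learn}
In this section, constants may depend on the model and the prior, but not on the sample size.

\subsection{Formulation of the Main Result}

\begin{setting}[Analytic Born Machine]\label{set:born}
Assume Setting \ref{set:base} with $\X$ compact, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Let $\Theta\subset\R^N$ be a closed cube. Let $\psi_\theta(x)$ be real-valued and real-analytic near $\Theta\times\X$, with $\|\psi_\theta\|=1$. Let $P_\theta$ have density $p_\theta:=\psi_\theta^2$, and define the \emph{infidelity}
\[
\I(\theta,\theta'):=1-\langle\psi_\theta,\psi_{\theta'}\rangle^2 .
\]
The samples $X_1,\dots,X_n$ are i.i.d.\ with law $P_{\theta_*}$, where $\theta_*\in\Theta$. Let $\hat\theta_n$ be a measurable maximizer of the likelihood. For a prior $\Pi$ on $\Theta$ whose Lebesgue density lies between two positive constants, the \emph{Bayesian regret} is
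\[
R_n:=\KL\Big(P_{\theta_*}^{\otimes n}\,\Big\|\int P_\theta^{\otimes n}\,d\Pi(\theta)\Big).
\]
\end{setting}

The normalization is no restriction for an analytic amplitude that never vanishes identically, since its norm is then analytic in $\theta$.

\begin{theorem}\label{thm:learn}
Assume Setting \ref{set:born}, and that the model contains at least two distributions.
\begin{enumerate}
\item[(i)] There is $C$ such that $\E\,\KL(P_{\theta_*}\|P_{\hat\theta_n})\le C/n$ for all $\theta_*\in\Theta$ and $n\geq1$.
\item[(ii)] Fix $\theta_*$, and let $(\lambda,m)$ be the exponents of $\I(\cdot,\theta_*)$ from Lemma \ref{lem:rlct}. Then, as $n\to\infty$,
\[
R_n=\lambda\log n-(m-1)\log\log n+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The rate in (i) is minimax optimal. By continuity, the model contains pairs with $H^2=c/n$ for a small fixed $c>0$, and Le Cam's two-point bound applies. Neither part requires identifiability or a nonsingular Fisher information.
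\end{remark}

\subsection{Proof of the Main Result}
We first describe the Hellinger geometry of the model.

\begin{lemma}\label{lem:geom}
Assume Setting \ref{set:born}. There is $C$ such that the following hold for all $\theta,\theta_*\in\Theta$.
\begin{enumerate}
\item[(i)] $C^{-1}\I(\theta,\theta_*)\le H^2(P_\theta,P_{\theta_*})\le2\,\I(\theta,\theta_*)$.
\item[(ii)] For $0<\eps\le r$, the set $\{|\psi_\theta|:H(P_\theta,P_{\theta_*})\le r\}$ is covered by at most $e^{Cr/\eps}$ balls of radius $\eps$ in the supremum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_\pm:=\psi_\theta\pm\psi_{\theta_*}$. We claim that
\begin{equation}\label{eq:equiv}
\|f_\pm\|_{C^d(\X)}\le C\|f_\pm\|\qquad\text{and}\qquad\|f_+\|\,\|f_-\|\le C\|f_+f_-\|_{L^1(\mu)} .
\end{equation}
Suppose that the ratio of the two sides of one inequality tends to infinity along a sequence of pairs $(\theta,\theta_*)$. The functions in that inequality are then nonzero. By Lemma \ref{lem:limit} and Cauchy's estimates, after rescaling and passing to a subsequence, they converge in $C^d(\X)$ to nonzero analytic functions. These limits are nonzero almost everywhere. The ratio is invariant under rescaling, so it has a finite limit, which is a contradiction.

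Write $\I=\I(\theta,\theta_*)$ and $\rho:=\min_\pm\|f_\pm\|$. Then $\|f_+\|\|f_-\|=2\sqrt\I$ and
\[
H^2\le\rho^2=2-2|\langle\psi_\theta,\psi_{\theta_*}\rangle|\le2\I .
\]
By Cauchy--Schwarz, $\|f_+f_-\|_{L^1}=\|p_\theta-p_{\theta_*}\|_{L^1}\le2H$. Now (i) follows from \eqref{eq:equiv}.

If $H\le r$, then $\rho\le Cr$ by (i). By \eqref{eq:equiv}, we can write $|\psi_\theta|=|\psi_{\theta_*}+g|$ with $\|g\|_{C^d(\X)}\le Cr$. Lemma \ref{lem:entropy} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
A supremum-norm ball of radius $\eps$ is a bracket of $L^2(\mu)$-size $2\eps$. Lemmas \ref{lem:geom}(ii) and \ref{lem:mle} therefore give $\E H^2(P_{\hat\theta_n},P_{\theta_*})\le C/n$. Theorem \ref{thm:analytic} yields (i).

For (ii), let $V(t):=\Pi\{\I(\cdot,\theta_*)\le t\}$. By Lemma \ref{lem:rlct}, it suffices to show that $R_n=-\log V(1/n)+O(1)$. The same lemma gives
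\begin{equation}\label{eq:doubling}
V(st)\le Cs^\lambda V(t)\qquad\text{for }s\geq1,\ 0<t\le1 .
\end{equation}
For a Borel set $B\subset\Theta$, define
\[
Z_i(B):=\int_B\prod_{l\le i}\frac{p_\theta(X_l)}{p_{\theta_*}(X_l)}\,d\Pi(\theta),
\]
so that $R_n=-\E\log Z_n(\Theta)$.

For the upper bound, take $B=\{\I(\cdot,\theta_*)\le1/n\}$. Jensen's inequality, Theorem \ref{thm:analytic} and Lemma \ref{lem:geom}(i) give
\[
R_n\le-\log\Pi(B)+n\sup_{\theta\in B}\KL(P_{\theta_*}\|P_\theta)\le-\log V(1/n)+C .
\]

For the lower bound, we use the square-root argument of Walker \cite{Wal}. Let $j\geq0$ and $r=2^j/\sqrt n$. By Lemma \ref{lem:geom}(ii), the shell $\{\theta:r<H(P_\theta,P_{\theta_*})\le2r\}$ splits into at most $C$ Borel sets $B$ of Hellinger diameter at most $r/2$. Since $H^2$ is convex in each argument, every mixture of the $P_\theta$ with $\theta\in B$ is within $r/2$ of a member of $B$. It is therefore at distance at least $r/2$ from $P_{\theta_*}$.

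If $\Pi(B)>0$, then $Z_i(B)/Z_{i-1}(B)=\bar p_i(X_i)/p_{\theta_*}(X_i)$, where $\bar p_i$ is such a mixture and depends only on $X_1,\dots,X_{i-1}$. The square root of this ratio has conditional expectation at most $1-r^2/8$. Hence $\E\sqrt{Z_n(B)}\le\sqrt{\Pi(B)}\,e^{-4^j/8}$. On the central set $B=\{\theta:H^2(P_\theta,P_{\theta_*})\le1/n\}$ we use $\E\sqrt{Z_n(B)}\le\sqrt{\Pi(B)}$. Summing, and using Lemma \ref{lem:geom}(i) and \eqref{eq:doubling}, we obtain
\[
\E\sqrt{Z_n(\Theta)}\le C\sqrt{V(1/n)}\Big(1+\sum_{j\geq0}2^{j\lambda}e^{-4^j/8}\Big)\le C\sqrt{V(1/n)} .
\]
By Jensen's inequality, $R_n\geq-2\log\E\sqrt{Z_n(\Theta)}\geq-\log V(1/n)-C$.
\end{proof}

\section{Dimension-Free Comparison for Gaussian Mixtures}\label{sec:gauss}
\subsection{Formulation of the Main Results}

\begin{setting}[Gaussian Mixtures]\label{set:gauss}
Let $\gamma_\theta:=N(\theta,I_d)$ and $\gamma:=\gamma_0$. For probability measures $\pi,\eta$ on $\R^d$, let $P:=\int\gamma_\theta\,d\pi(\theta)$ and $Q:=\int\gamma_\theta\,d\eta(\theta)$. Their densities with respect to $\gamma$ are
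\[
p(x)=\int e^{\theta\cdot x-|\theta|^2/2}\,d\pi(\theta),\qquad q(x)=\int e^{\theta\cdot x-|\theta|^2/2}\,d\eta(\theta).
\]
We call $\pi$ \emph{$K$-subgaussian} if $\pi\{|\theta|>t\}\le e^{-t^2/(2K^2)}$ for all $t\geq0$.
\end{setting}

\begin{theorem}\label{thm:compact}
Assume Setting \ref{set:gauss}. Let $\Delta>0$, and suppose that $|\theta-\theta'|\le\Delta$ for all $\theta\in\operatorname{supp}\pi$ and $\theta'\in\operatorname{supp}\eta$. Then
\[
\KL\le\min\Big\{\Delta^2+4,\ \frac{\Delta^2}2+2\log(\Delta^2+3)+2\Big\}H^2\qquad\text{and}\qquad\chi^2\le16\,e^{\Delta^2}H^2 .
\]
Conversely, for every $d\geq1$ and $\Delta^2\geq2$, there is a pair with means in a ball of radius $\Delta/2$ for which $\KL/H^2\geq\Delta^2/2-\log(\Delta^2/2)-2$.
\end{theorem}

\begin{theorem}\label{thm:subg}
Assume Setting \ref{set:gauss}. For every $0<K<1$ there is $C_K$, depending only on $K$, such that $\KL\le C_KH^2$ for all $d$ and all $K$-subgaussian $\pi,\eta$. For $K\geq1$ there is no such constant, even when $d=1$.
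\end{theorem}

\subsection{Proof for Bounded Means}
We replace the cells of Lemma \ref{lem:segment} by a Brownian filtration. The likelihood ratio then moves continuously, so it does not overshoot the stopping level.

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Let $(X_t)_{t\le1}$ be a standard Brownian motion in $\R^d$ with law $\mathbb W$, expectation $\E$ and filtration $(\mathcal F_t)$. Consider the positive continuous martingales
\[
p_t:=\int e^{\theta\cdot X_t-t|\theta|^2/2}\,d\pi(\theta),\qquad q_t:=\int e^{\theta\cdot X_t-t|\theta|^2/2}\,d\eta(\theta).
\]
Since $p_1=p(X_1)$, $q_1=q(X_1)$ and $X_1\sim\gamma$, the measures $\mathbb P:=p_1\mathbb W$ and $\mathbb Q:=q_1\mathbb W$ have the same divergences as $P$ and $Q$.

Fix $a>1$. Let $\tau:=\inf\{t\le 1:p_t=aq_t\}$, with $\inf\emptyset=\infty$, and let $E:=\{\tau\le1\}$. Since $p_0=q_0$, we have $L=p_1/q_1<a$ outside $E$. By optional stopping,
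\[
\mathbb P(E)=\E[p_\tau;E]=a\,\E[q_\tau;E]=a\,\mathbb Q(E).
\]
Thus \eqref{eq:stop} holds.

On $E$, put $\tilde p:=p_1/p_\tau$ and $\tilde q:=q_1/q_\tau$, so that $L=a\tilde p/\tilde q$. Given $\mathcal F_\tau$, the increment $X_1-X_\tau$ has the law of $\sqrt{1-\tau}\,Y$ with $Y\sim\gamma$. As a function of $Y$,
\[
\tilde p=\int e^{\sqrt{1-\tau}\,\theta\cdot Y-(1-\tau)|\theta|^2/2}\,d\pi_\tau(\theta),\qquad d\pi_\tau:=p_\tau^{-1}e^{\theta\cdot X_\tau-\tau|\theta|^2/2}\,d\pi,
\]
and likewise for $\tilde q$. So $\tilde p$ and $\tilde q$ are again Gaussian mixture densities, and each mean of one is within $\Delta$ of each mean of the other. We have $\KL(\gamma_\theta\|\gamma_{\theta'})=|\theta-\theta'|^2/2$ and $1+\chi^2(\gamma_\theta\|\gamma_{\theta'})=e^{|\theta-\theta'|^2}$. Joint convexity of these divergences gives, on $E$,
\[
\E\big[\tilde p\log(\tilde p/\tilde q)\mid\mathcal F_\tau\big]\le B:=\frac{\Delta^2}2,\qquad\E\big[\tilde p^2/\tilde q\mid\mathcal F_\tau\big]\le e^{\Delta^2}.
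\]
Multiplying by $p_\tau$ and integrating over $E$, we obtain
\[
\int_E\log(L/a)\,d\mathbb P\le B\,\mathbb P(E),\qquad\int_EL\,d\mathbb P\le a\,e^{\Delta^2}\,\mathbb P(E).
\]
Lemma \ref{lem:stop}(ii) with $a=4$ and $\delta=1$ gives the bound on $\chi^2$.

For $\KL$, let $s>1$ solve $s-s^{-1}-2\log s=B$, and take $a=s^2$. Then $aB+\phi(a)=(s-1)^2(s+1)$, so Lemma \ref{lem:stop}(i) gives
\[
\KL\le(1+s)\,H^2 .
\]
If $s>3$, the inequality $2\log s\le s/2+1$ shows that $B\geq(s-3)/2$. Hence $s\le2B+3$ in all cases. Substituting this into the equation for $s$ gives $s\le B+2\log(2B+3)+1$. These are the two stated bounds.

For the converse, take $|\theta_1-\theta_0|=\Delta$, $\eta=\delta_{\theta_0}$ and $\pi=(1-\eps)\delta_{\theta_0}+\eps\delta_{\theta_1}$. Since $L\geq1-\eps$,
\begin{equation}\label{eq:contam}
H^2\le2\big(1-\sqrt{1-\eps}\big)\le\eps(1+\eps).
\end{equation}
We use $L\geq1-\eps$ under $\gamma_{\theta_0}$ and $L\geq\eps\,d\gamma_{\theta_1}/d\gamma_{\theta_0}$ under $\gamma_{\theta_1}$. This yields
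\[
\KL\geq(1-\eps)\log(1-\eps)+\eps(\log\eps+B)\geq\eps(B+\log\eps-1).
\]
The choice $\eps=1/B$ gives $\KL/H^2\geq B-\log B-2$.
\end{proof}

\subsection{Proof for Subgaussian Means}
The divergence that remains after stopping is no longer uniformly bounded. We instead apply Lemma \ref{lem:stop} to $E=\{L>4\}$. The next two lemmas construct a weight that dominates $|\nabla\log L|$ and prove a Hardy inequality for it. In both, $\pi$ and $\eta$ are $K$-subgaussian with $K<1$.

\begin{lemma}\label{lem:weight}
There is a $1$-Lipschitz function $W\geq1$ with $|\nabla\log L|\le60\,W$ and $\int e^{W^2/8}d\gamma\le3$.
\end{lemma}

\begin{proof}
Let $G_\pi(x):=\int e^{\theta\cdot x-|\theta|^2/4}d\pi(\theta)$. Then $\int G_\pi\,d\gamma=\int e^{|\theta|^2/4}d\pi\le2$. Let $\pi'$ be $\pi$ conditioned on $\{|\theta|\le2\}$, a set of mass at least $1/2$. Jensen's inequality gives $1/p(x)\le2\int e^{-\theta\cdot x+|\theta|^2/2}d\pi'$, so $\int p^{-1}d\gamma\le2e^4$. The same bounds hold for $\eta$. By Markov's inequality, the set
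\[
S:=\{G_\pi+G_\eta+1/p+1/q\le450\}
\]
has $\gamma(S)\geq1/2$. Put $W:=1+\operatorname{dist}(\cdot,S)$. Lemma \ref{lem:gauss} gives $\int e^{W^2/8}d\gamma\le2e^{1/4}\le3$.

Fix $x\in S$. The function $f(h):=\log(p(x+h)/p(x))$ is convex and vanishes at $0$. Since $\theta\cdot h\le|\theta|^2/4+|h|^2$,
\[
f(h)\le|h|^2+\log\frac{G_\pi(x)}{p(x)}\le|h|^2+2\log450 .
\]
Convexity gives $f(h)\geq-f(-h)$, so the same bound holds for $|f(h)|$. For $r:=1+|h|$ and any unit vector $e$, it follows that
\[
r\,e\cdot\nabla f(h)\le f(h+re)-f(h)\le5r^2+4\log450\le30\,r^2 .
\]
Thus $|\nabla\log p(x+h)|\le30(1+|h|)$ for all $x\in S$ and $h\in\R^d$, which means $|\nabla\log p|\le30W$. The same holds for $q$.
\end{proof}

\begin{lemma}\label{lem:hardy}
Let $W$ be as in Lemma \ref{lem:weight}. There is $A_K$, depending only on $K$, such that every bounded Lipschitz function $u$ with $P\{u\neq0\}\le1/8$ satisfies
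\[
\int W^2u^2\,dP\le A_K\int|\nabla u|^2\,dP .
\]
\end{lemma}

\begin{proof}
Write $\gamma_\theta[f]:=\int f\,d\gamma_\theta$. The variational formula for entropy and the logarithmic Sobolev inequality of Lemma \ref{lem:gauss} give, for bounded Lipschitz $v$,
\[
\gamma[W^2v^2]\le8\operatorname{Ent}_\gamma(v^2)+8\,\gamma[v^2]\log\gamma[e^{W^2/8}]\le16\,\gamma[|\nabla v|^2]+9\,\gamma[v^2].
\]
Take $v=u(\cdot+\theta)$ and use $W(x+\theta)\le W(x)+|\theta|$. This yields
\begin{equation}\label{eq:component}
\gamma_\theta[W^2u^2]\le32\,\gamma_\theta[|\nabla u|^2]+(18+2|\theta|^2)\,\gamma_\theta[u^2].
\end{equation}

We transfer the last term to a component $\theta'$ with $|\theta'|\le2$. Write $\theta-\theta'=Re$ with $R\ge0$ and $|e|=1$, and let $z:=(x-\theta)\cdot e$. Then $d\gamma_\theta/d\gamma_{\theta'}=\exp(Rz+R^2/2)$. Integration by parts gives $\gamma_\theta[z^2u^2]=\gamma_\theta[u^2]+2\gamma_\theta[zu\,\partial_eu]$, and hence
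\[
\gamma_\theta[z^2u^2]\le2\,\gamma_\theta[u^2]+4\,\gamma_\theta[|\nabla u|^2].
\]
Let $\eps:=(1-K^2)/4$ and $T:=2+\eps R$. By the last display, the region $\{|z|>T\}$ contributes at most $\frac12\gamma_\theta[u^2]+4T^{-2}\gamma_\theta[|\nabla u|^2]$ to $\gamma_\theta[u^2]$. Changing measure on $\{|z|\le T\}$, we obtain
\begin{equation}\label{eq:transfer}
\gamma_\theta[u^2]\le\frac8{T^2}\,\gamma_\theta[|\nabla u|^2]+2\exp\big(2R+(\tfrac12+\eps)R^2\big)\,\gamma_{\theta'}[u^2].
\end{equation}
We have $|\theta|\le T/\eps$ and $R\le|\theta|+2$. Since $\frac12+\eps<1/(2K^2)$, the $\pi$-integral of $(18+2|\theta|^2)\exp(2R+(\frac12+\eps)R^2)$ is bounded in terms of $K$. Inserting \eqref{eq:transfer} into \eqref{eq:component} and integrating over $\theta$ therefore gives
\begin{equation}\label{eq:defect}
\int W^2u^2\,dP\le A_K'\Big(\int|\nabla u|^2\,dP+\gamma_{\theta'}[u^2]\Big),
\end{equation}
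where $A_K'$ depends only on $K$.

Let $\mathcal T$ be the set of $\theta'$ with $|\theta'|\le2$ and $\gamma_{\theta'}\{u\neq0\}\le1/2$. By Markov's inequality, $\pi(\mathcal T)\geq1-e^{-2}-1/4\geq1/2$. For $\theta'\in\mathcal T$, Cauchy--Schwarz gives $\gamma_{\theta'}[u]^2\le\frac12\gamma_{\theta'}[u^2]$. The Poincar\'e inequality then gives $\gamma_{\theta'}[u^2]\le2\gamma_{\theta'}[|\nabla u|^2]$. Averaging \eqref{eq:defect} over $\theta'\in\mathcal T$ with respect to $\pi$ proves the lemma with $A_K=5A_K'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subg}]
Let $K<1$. By joint convexity, $\KL\le\int|\theta|^2d\pi+\int|\theta|^2d\eta\le4$. We may therefore assume that $H^2\le1/32$. The set $E:=\{L>4\}$ satisfies \eqref{eq:stop} with $a=4$, and \eqref{eq:pay} gives $P(E)\le4H^2\le1/8$.

For $l>0$, put
\[
g:=\min\{(\log(L/4))_+,\,l\},\qquad b:=2\sqrt{A_K},\qquad u:=\frac g{W+b}.
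\]
The function $u$ is bounded and vanishes outside $E$. By Lemma \ref{lem:weight}, it is Lipschitz and satisfies $|\nabla u|\le60\cdot\mathbf 1_E+u/b$ almost everywhere. Lemma \ref{lem:hardy} gives
\[
\int W^2u^2\,dP\le7200\,A_K\,P(E)+\frac12\int u^2\,dP .
\]
Since $W\geq1$, the last term can be absorbed on the left, and $g\le(1+b)Wu$. Hence
\[
\int g^2\,dP\le B^2P(E),\qquad B:=120(1+b)\sqrt{A_K}.
\]
Let $l\to\infty$ and apply Cauchy--Schwarz to get $\int_E\log(L/4)\,dP\le B\,P(E)$. Lemma \ref{lem:stop}(i) gives $\KL\le(4B+3)H^2$.

For the negative statement, let $d=1$, $\eps=e^{-R^2/2}$, $\eta=\delta_0$ and $\pi=(1-\eps)\delta_0+\eps\delta_R$. Both measures are $K$-subgaussian for every $K\geq1$. Here
\[
L(x)=1-\eps+e^{R(x-R)}\geq(1-\eps)\,e^{R(x-R)_+}.
\]
Therefore $\KL\geq\log(1-\eps)+\eps R\,\gamma[x_+]$, where $\gamma[x_+]>1/3$. By \eqref{eq:contam}, $H^2\le2\eps$. Thus $\KL/H^2\to\infty$ as $R\to\infty$.
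\end{proof}

\section{Conclusion}
We showed that squared Hellinger distance controls excess log loss, without a logarithmic factor, for polynomial densities, compact analytic models and Gaussian mixtures with bounded or sufficiently light-tailed means. For polynomial densities and for bounded means, the constants are dimension-free and of optimal order. For subgaussian means, the threshold $K=1$ is exact. The comparison also gives the optimal rate of maximum likelihood and the regret expansion for real analytic Born machines.

The constants in Theorems \ref{thm:analytic} and \ref{thm:learn} come from compactness and are not explicit. Theorem \ref{thm:learn} also assumes real amplitudes and a well-specified model. We leave explicit constants for specific neural architectures, and the removal of these two assumptions, open.

\appendix
\section{Additional Technical Results}\label{app}

\begin{lemma}[Log-Concave Densities, see {\cite[Section 5]{LV}}]\label{lem:lc}
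A log-concave density on $\R$ with mean $0$ and variance $1$ is bounded by $1$. It gives mass at most $e^{1-r}$ to $\{|t|>r\}$.
\end{lemma}

\begin{lemma}[Localization, see \cite{FG}]\label{lem:loc}
Let $g,h$ be continuous on a compact convex set in $\R^d$. Consider the log-concave probability measures $\nu$ on this set with $\int g\,d\nu\geq0$, and suppose that there is at least one. Then the supremum of $\int h\,d\nu$ over these measures is attained at a point mass or at a measure with a log-affine density on a segment.
\end{lemma}

\begin{lemma}[Entropy of Smooth Functions, see {\cite[Theorem 2.7.1]{vdVW}}]\label{lem:entropy}
For a convex body $\X\subset\R^d$ there is $C_\X$ such that, for every $\eps>0$, the unit ball of $C^d(\X)$ is covered by at most $e^{C_\X/\eps}$ supremum-norm balls of radius $\eps$.
\end{lemma}

\begin{lemma}[Hellinger Rate of Maximum Likelihood, see {\cite[Theorem 7.4]{vdG}}]\label{lem:mle}
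Let $\mathcal P$ be a class of densities with respect to $\mu$, let $p_*\in\mathcal P$, and let $D\geq1$. Suppose that, for all $0<\eps\le r$, the set $\{\sqrt p:p\in\mathcal P,\ H(p,p_*)\le r\}$ is covered by at most $e^{Dr/\eps}$ brackets of $L^2(\mu)$-size $\eps$. Then a maximum likelihood estimator based on $n$ i.i.d.\ samples from $p_*$ satisfies $\E H^2(\hat p,p_*)\le CD/n$.
\end{lemma}

This is the cited tail bound, integrated, for a local entropy integral of at most $C\sqrt D\,r$. The theorem there is phrased for the densities $(p+p_*)/2$. Passing to them changes Hellinger radii and bracket sizes only by absolute factors.

\begin{lemma}[Volume of Sublevel Sets, see {\cite[Chapter 7]{Wat}}]\label{lem:rlct}
Let $f$ be real-analytic near a closed cube $\Theta$. Suppose that, on $\Theta$, it is nonnegative, has a zero and is not identically zero. Then there are a rational number $\lambda>0$ and an integer $m\geq1$, the real log canonical threshold and its multiplicity, such that
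\[
\operatorname{vol}\{\theta\in\Theta:f(\theta)\le t\}\asymp t^\lambda\big(\log(e/t)\big)^{m-1}\qquad\text{for }0<t\le1 .
\]
\end{lemma}

\begin{lemma}[Gaussian Inequalities, see \cite{Led}]\label{lem:gauss}
If $\gamma(S)\geq1/2$, then $\gamma\{\operatorname{dist}(\cdot,S)>t\}\le e^{-t^2/2}$ for all $t\geq0$. Every bounded Lipschitz function $v$ satisfies
\[
\operatorname{Var}_\gamma(v)\le\int|\nabla v|^2d\gamma\qquad\text{and}\qquad\operatorname{Ent}_\gamma(v^2):=\int v^2\log\frac{v^2}{\int v^2d\gamma}\,d\gamma\le2\int|\nabla v|^2d\gamma .
\]
\end{lemma}

\end{document}
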